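# Optimal AllReduce on a Unidirectional Ring with Random Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exponential delays, Ring AllReduce leaves its workers idle half of the time. We ask whether another algorithm can put this time to use. We consider protocols that send fixed-size packets around a unidirectional ring of $N$ workers, with delays that are independent, light-tailed, and unknown in advance. A protocol may use network coding and may adapt its schedule to all observed delays, though not to the data. For identical links and tensors of $N$ packets, we prove that Ring AllReduce is asymptotically optimal for every such delay distribution, even against nonlinear codes over finite fields. If these delays are exponential with mean one, the optimal completion time is $4N+(1+o(1))N^{1/3}(\log N)^{2/3}$, and Ring AllReduce attains both terms. For heterogeneous links and tensors of $K\to\infty$ packets, we determine the optimal time of linear protocols to first order and attain it with a non-adaptive coded ring. With exponential delays and a short tensor or a severe straggler, the coded ring is up to twice as fast as Ring AllReduce.

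## I. Introduction

Data-parallel training sums the gradients of all workers after every step, and the duration of this AllReduce operation limits how well training scales. A common choice is Ring AllReduce, which is justified by a deterministic result: it sends the least possible amount of data [2].

When delays are random, sending little data no longer implies finishing early. Fazel, Burchard, and Liebeherr [1] showed that with exponential delays of mean one, a worker in a large ring spends half of its time waiting. The $2(N-1)$ steps of the algorithm then take about $4N$ time units. Using the totally asymmetric simple exclusion process (TASEP), they also predicted a further delay of order $N^{1/3}\log N$.

These findings leave open whether the algorithm is at fault. An idle worker could send redundant or coded data, and a scheduler could react to the delays it has seen. If such measures recovered the idle time, AllReduce would run twice as fast on the same links.

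We answer this question for protocols that use only the links of a unidirectional ring, send fixed-size packets, and schedule them independently of the data. Delays are independent and have an exponential moment. A tensor fills $K$ packets.

1. For identical links and $K=N$, as in [1], Ring AllReduce is asymptotically optimal for every such delay distribution (Theorem 1). The comparison includes adaptive schedules and nonlinear codes over finite fields.
2. If these delays are exponential, Ring AllReduce is also optimal at the scale of the TASEP fluctuations (Theorem 3). Thus both effects found in [1] are properties of the ring network. The logarithmic factor is $(\log N)^{2/3}$.
3. For link-dependent delay distributions and $K\to\infty$, a minimax formula gives the optimal time of linear protocols to first order (Theorem 2). A coded ring with a fixed packet order attains it.

For exponential delays of mean one, the first-order values are as follows (Corollaries 1 and 2).

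| Scenario | Ring AllReduce | Optimum | Lower bound holds for |
|---|---|---|---|
| $K\le N$ | $2(N+K)$ | $(\sqrt N+\sqrt K)^2$ | all codes |
| $K>N$ | $2(N+K)$ | $2(N+K)$ | linear codes; all codes to within 2% |
| $K=N$, one link ten times slower | at least $20N$ | $100N/9$ | all codes |

Sec. II discusses earlier work. Sec. III defines the protocols and relates them to tandem queues. Sec. IV determines the optimal completion times, Sec. V treats the second-order term, and Sec. VI concludes.

## II. Background and Related Work

### A. Ring AllReduce with Random Delays

In Ring AllReduce, each worker starts one chunk of the tensor around the ring. The chunk collects the contributions of all workers in $N-1$ hops and delivers their sum in $N-1$ further hops. If step $r$ of Worker$_i$ has delay $S_{i,r}$, it ends at time

$$\tau_{i,r}=\max\{\tau_{i,r-1},\tau_{i-1,r-1}\}+S_{i,r},\qquad 1\le r\le 2N-2, \tag{1}$$

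where $\tau_{i,0}=0$. The completion time is $T_{\rm RAR}=\max_i\tau_{i,2N-2}$. The analysis in [1] treats this recursion for exponential delays, shifted-exponential delays, and stragglers. It does not consider competing algorithms.

### B. Lower Bounds for AllReduce

Patarasuk and Yuan [2] bound the data volume. Ballan and Cohen [3] and Yang [4] characterize the optimal bandwidth of uncoded schedules, and [4] also bounds the effect of fixed link delays. Chen et al. [5] treat stragglers with known constant bandwidth. Zhou and Sun [6] allow general network codes. For a unit-capacity cycle, they place the computation rate between $N/(2N-2)$ and the cut-set bound $1$. Munim and Ramamoorthy [7] use coding on a ring to recover the sum approximately.

These bounds concern deterministic links. We know of no earlier result that identifies the optimal completion time under random delays.

### C. Tandem Queues and TASEP

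Counting innovative packets as customers of a queue is an idea from network coding for a single source [8], [9]. Tandem queues are in turn described by last passage percolation [10]. Our algebraic bound uses the transfer-matrix view of linear codes [11].

The growth rate $(\log)^{2/3}$ is known for maxima of the Airy$_1$ process, the scaling limit of flat TASEP [12]–[14]. In Sec. V we use disjoint strips as Basu and Bhattacharjee do [13]. Here the argument must apply to a finite ring and to all protocols at once.

## III. Modeling General Protocols on a Ring

### A. Protocols

There are $N\ge3$ workers, indexed modulo $N$. Link $i$ leads from Worker$_i$ to Worker$_{i+1}$. A *chunk* is a vector in $\mathbb F^w$, for a field $\mathbb F$ and any $w\ge1$. Worker$_i$ holds a tensor $X_i$ of $K$ chunks, and every worker must obtain $\Sigma=X_1+\dots+X_N$.

A packet carries a payload in $\mathbb F^w$. It occupies link $i$ for a positive random delay with distribution $F_i$, which includes processing as in [1]. A link serves one packet at a time. A launched packet cannot be altered or cancelled.

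A *protocol* has two parts.

- The **scheduler** launches finitely many packets, in order of their start times. It chooses the link and start time of the next packet from its own randomness and the delays of all packets launched so far. The new delay is drawn independently. The scheduler does not see the tensors, so timing conveys no data. The resulting list of links, start times, and arrival times is the *timeline*.
- The **code** makes each payload a function of the sender's tensor and of the payloads that have reached the sender by the start time. The functions may depend on the entire timeline. They are either linear, with $\mathbb F$ any field, or arbitrary, with $\mathbb F$ finite.

The completion time $T$ is the last arrival time. At that time, each worker's tensor and received payloads must determine $\Sigma$, for all values of the tensors. Statements about "every protocol" cover both kinds of codes.

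We assume that, for constants $\alpha,\beta>0$, the delay $S$ of every link satisfies

$$\mathbb E[S]\ge\alpha,\qquad \mathbb E[e^{S/\beta}]\le2. \tag{2}$$

Set $M=N+K$ and $\Delta=M^{1/2}(\log M)^{3/2}$. Constants $C$ depend only on $\alpha$ and $\beta$. *With high probability* means with probability $1-O(M^{-3})$, uniformly over protocols.

### B. Short Review of Tandem Queues

For integers $s\le e$, the *segment* $[s,e]$ consists of the $m=e-s+1$ links $s,\dots,e$. It is *short* if $m\le N-1$.

Give each cell $(i,r)\in\mathbb Z^2$ an independent weight with distribution $F_i$. Let $G(s,e,n)$ be the largest weight of a path from $(s,1)$ to $(e,n)$ that increases one coordinate by one in each step. This is the time that $n$ packets need to cross the segment when each is forwarded as early as possible [10].

Let $\gamma(s,e,n)=\mathbb E[G(s,e,n)]$. Set $\gamma(s,e,0)=0$ and interpolate linearly to real $n\ge0$. The function $\gamma$ is strictly increasing in $n$ and increases when the segment is enlarged. For identical links we write $G(m,n)$ and $\gamma(m,n)$. Then $\gamma(m,n)=\gamma(n,m)$ for positive integers $m,n$.

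**Lemma 1.** *For $n\ge1$, we have $\alpha(m+n-1)\le\gamma(s,e,n)\le2\beta(m+n)$. If $n$ is an integer and $m+n=O(M)$, then for a suitable $C$,*
$$\Pr\big(|G(s,e,n)-\gamma(s,e,n)|\ge C\Delta\big)=O(M^{-5}).$$

*Proof.* A single path gives the lower bound. There are at most $2^{m+n}$ paths, so $\mathbb E[e^{G/\beta}]\le4^{m+n}$. Jensen's inequality gives the upper bound.

Truncate the $O(M^2)$ weights at $B=8\beta\log M$. This changes $G$ with probability $O(M^{-6})$ and changes its mean by $O(M^{-6})$. By Talagrand's inequality [15], a convex $\ell$-Lipschitz function of independent variables in $[0,B]$ deviates from its median by $u$ or more with probability at most $4\exp(-u^2/(4B^2\ell^2))$. Apply this with $\ell=\sqrt{m+n}$. The same inequality shows that mean and median differ by $O(B\ell)$. ∎

The next lemma is the usual path-crossing inequality, extended to real arguments.

**Lemma 2.** *Let $s\le s'\le e'\le e$. Let $0\le n\le n_1,n_2\le n'$ be real numbers with $n_1+n_2=n+n'$. Then*
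$$\gamma(s,e,n)+\gamma(s',e',n')\le\gamma(s,e',n_1)+\gamma(s',e,n_2). \tag{3}$$

*Proof.* Suppose first that all numbers are integers, and set $r=n'-n_1$, so that $r+n=n_2$. Take a heaviest path from $(s',1)$ to $(e',n')$.

If $n\ge1$, it shares a cell with a heaviest path from $(s,r+1)$ to $(e,r+n)$. Exchanging their tails gives paths from $(s,r+1)$ to $(e',n')$ and from $(s',1)$ to $(e,n_2)$ with the same total weight. If $n=0$, split the first path after row $r$ and extend the nonempty parts to these endpoints. Taking expectations proves Eq. (3).

For real numbers, replace each row boundary $z\in\{0,r,r+n,n'\}$ by $\lfloor z+U\rfloor$, with a single $U$ uniform on $[0,1)$. This rounds each difference to a neighboring integer and preserves its mean. Averaging over $U$ completes the proof. ∎

Taking $s=s'$ and $e=e'$ shows that $\gamma$ is concave in $n$.

For $t>0$, define the *capacity* $f_t(s,e)$ as the solution $n$ of $\gamma(s,e,n)=t$. It decreases when the segment is enlarged. For $s\le s'\le e'\le e$,

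$$f_t(s,e')+f_t(s',e)\le f_t(s,e)+f_t(s',e'). \tag{4}$$

To see this, apply Eq. (3) with $n=f_t(s,e)$, $n'=f_t(s',e')$, and $n_1=f_t(s,e')$. It gives $\gamma(s',e,n_2)\ge t$, and hence $f_t(s',e)\le n_2$.

### C. Structural Bounds

Fix a timeline and a short segment $[s,e]$. Mark all packets on link $s$. Mark a packet on link $i\in(s,e]$ if, at its start time, the number of marked arrivals on link $i-1$ exceeds the number of earlier marked packets on link $i$. The *flow* $\phi(s,e)$ is the number of marked packets on link $e$.

**Lemma 3.** *There is a set of at most $\phi(s,e)$ packets whose payloads, together with $X_{s+1},\dots,X_e$, determine all payloads on link $e$. In particular, $\phi(s,e)\ge K$.*

*Proof.* Let $u_i(n)$ be the number of marked packets among the first $n$ on link $i$. We show by induction on $i$ and $n$ that, given $X_{s+1},\dots,X_e$, these $n$ payloads are determined by at most $u_i(n)$ packets. This is clear for $i=s$ and for $n=0$.

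If packet $n$ is marked, add it to the set for the first $n-1$ packets. Otherwise, let $n'$ be the number of arrivals on link $i-1$ by its start time. These $n'$ payloads and $X_i$ determine the first $n$ payloads on link $i$. Since $u_{i-1}(n')\le u_i(n)$, we can use the set for these $n'$ packets.

For the last claim, set all tensors except $X_s$ to zero. Worker$_{e+1}$ recovers $X_s$ from link $e$. Counting values or dimensions gives $\phi(s,e)\ge K$. ∎

**Lemma 4.** *For every protocol, short segment, and integer $n\ge1$,*
$$\Pr\big(T\le t,\ \phi(s,e)\ge n\big)\le\Pr\big(G(s,e,n)\le t\big).$$
*Consequently, for $0<t=O(M)$, with high probability either $T>t$ or*
$$\phi(s,e)\le f_{t+C\Delta}(s,e)\quad\text{for all short segments.} \tag{5}$$

*Proof.* Whether a packet is marked is known before its delay is drawn. We may therefore assign the weight of cell $(i,r)$ to the $r$-th marked packet on link $i$, and draw all other delays separately. Each weight is used at most once and is not seen before its use, so the timeline has the correct distribution.

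The $r$-th marked packet on link $i$ starts after the $(r-1)$-st has arrived. For $i>s$, it also starts after the $r$-th marked packet on link $i-1$ has arrived. Hence the $n$-th marked packet on link $e$, if it exists, arrives no earlier than $G(s,e,n)$.

For Eq. (5), take $n=\lfloor f_{t+C\Delta}(s,e)\rfloor+1$ and apply Lemma 1 to each of the fewer than $N^2$ short segments. ∎

### D. The Coded Ring

The coded ring circulates $J\ge K$ *tokens*, each carrying a linear combination of chunks. It uses a $J$-periodic sequence $\mathbf a_p\in\mathbb F^K$ in which any $K$ consecutive vectors form a basis.

Such sequences are known from index coding [16]. They exist over every field, by induction on $J$:

- For $J=K$, use the standard basis.
- For $J\ge2K$, take a sequence of period $J-K$ and repeat $K$ consecutive terms once per period.
- For $K<J<2K$, the previous case gives a sequence in $\mathbb F^{J-K}$ of period $J$. Write one period as the columns of a matrix, and take the columns of a $K\times J$ matrix whose rows span its kernel. These have the required property, because a kernel vector that vanishes on $K$ cyclically consecutive positions is zero.

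Let $\sigma:\mathbb Z\to\mathbb Z$ be nondecreasing, with $\sigma(i+N)=\sigma(i)+J$. Tokens $p\in(\sigma(i-1),\sigma(i)]$ originate at Worker$_i$. Link $e$ sends the tokens

$$\sigma(e+2-N)-K<p\le\sigma(e) \tag{6}$$

in decreasing order of $p$, each as soon as the token is present and the link is free. The pairs $(e,p)$ and $(e+N,p+J)$ denote the same packet. A token $p$ with origin $i$ carries on link $e$ the payload

$$\mathbf a_p\cdot\big(X_i+\dots+X_{\min\{e,\,i+N-1\}}\big).$$

Ring AllReduce is the case $J=K=N$, $\sigma(i)=i$, with the standard basis. Define

$$n_\sigma(s,e)=K+\sigma(s)-\sigma(e+2-N).$$

**Lemma 5.** *The coded ring delivers $\Sigma$ to every worker. Its completion time is a maximum of at most $2N^2$ random variables, one for each segment with $1\le s\le N$ and $n_\sigma(s,e)\ge1$. Each such segment has at most $2N-2$ links, and its variable is distributed as $G(s,e,n_\sigma(s,e))$.*

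*Proof.* Every token in Eq. (6) originates at Worker$_e$ or is sent on link $e-1$. The last $K$ tokens on link $e$ have origins $i\le e+2-N$. After adding its own contribution where needed, Worker$_{e+1}$ knows $\mathbf a_p\cdot\Sigma$ for $K$ consecutive values of $p$. Hence it knows $\Sigma$.

Packet $(e,p)$ waits only for $(e,p+1)$ and $(e-1,p)$, when these exist. A chain of dependent packets from link $s$ to link $e$ therefore lies in the box
$$[s,e]\times\big(\sigma(e+2-N)-K,\ \sigma(s)\big].$$
The box has $n_\sigma(s,e)$ rows, and all its cells satisfy Eq. (6). The completion time is thus the largest path weight over all nonempty boxes.

Since $J\ge K$, a nonempty box has $e+2-N<s+N$, so it has at most $2N-2$ links. If it contains a link twice, it has at most $K\le J$ rows. No box therefore contains a packet twice, and the delays within a box are independent. ∎

## IV. Analysis of Optimal Completion Times

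### A. Optimality of Ring AllReduce

Every protocol must move the $N$ chunks of one tensor across $N-1$ links. To first order, Ring AllReduce completes the whole operation in the time required for this single transfer.

**Theorem 1.** *Let $K=N$, and let all links have the same delay distribution, satisfying Eq. (2). Every protocol satisfies $\Pr(T\le t)\le\Pr(G(N-1,N)\le t)$ for all $t$. Moreover, with high probability,*
$$T\ge\gamma(N-1,N)-C\Delta\qquad\text{and}\qquad T_{\rm RAR}\le\gamma(N-1,N)+C\Delta.$$

Since $\gamma(N-1,N)\ge\alpha(2N-2)$, the ratio of the two bounds tends to one.

*Proof.* Lemmas 3 and 4, applied to a segment of $N-1$ links, give the first claim. Lemma 1 then gives the lower bound.

For Ring AllReduce, a segment of $m$ links has $n_\sigma=2N-1-m$. If $m+n=2N-1$ and $1\le m<n$, symmetry and Lemma 2 give
$$2\gamma(m,n)=\gamma(n,m)+\gamma(m,n)\le\gamma(N-1,N)+\gamma(N,N-1).$$
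The case $m>n$ is symmetric. Thus every variable in Lemma 5 has mean at most $\gamma(N-1,N)$, and Lemma 1 completes the proof. ∎

### B. Cyclic Flow Inequalities

For longer tensors or unequal links, a single transfer need not be the bottleneck. The next bound couples several segments. Its source is causality: information cannot circulate in the ring without having been started somewhere.

**Lemma 6.** *Let $(p_\ell)_{\ell\in\mathbb Z}$ be nondecreasing integers with $p_{\ell+L}=p_\ell+N$. Set $e_\ell=p_\ell+N-2$, and let $q\ge0$ be an integer with $p_{\ell+q}\le e_\ell$ for all $\ell$. Every timeline of a linear protocol satisfies*
$$\sum_{\ell=1}^{L}\phi(p_{\ell+q},e_\ell)\ge(L+q)K. \tag{7}$$
*If $q=L-1$, this holds for every protocol.*

*Proof.* 1) *Linear codes.* Let $V_e$ be the space of payload sequences on link $e$. Let $B_e:V_{e-1}\to V_e$ be the map applied by Worker$_e$ when $X_e=0$. The product of these maps around the ring is nilpotent, because a packet depends only on packets that started strictly earlier.

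Let $R_e(j)$ map $X_j$ to the payloads on link $e$ when all other tensors are zero. Let $D_e$ be a linear decoder of Worker$_{e+1}$ for $X_{e+1}=0$. Then
$$R_e(j)=B_eR_{e-1}(j)\quad(j\not\equiv e),\qquad D_eR_e(j)=I\quad(j\not\equiv e+1).$$
For $0\le r\le q$, define
$$Y_\ell^r=\sum_{h=r}^{q}\operatorname{im}R_{e_\ell}(p_{\ell+h}),\qquad U_\ell^r=Y_\ell^r\cap\ker D_{e_\ell}.$$
All sources in this sum lie in $[p_\ell,e_\ell]$. Hence $D_{e_\ell}$ maps $Y_\ell^r$ onto $\mathbb F^{Kw}$, and $\dim Y_\ell^r=Kw+\dim U_\ell^r$.

Let $P_\ell=B_{e_{\ell+1}}\cdots B_{e_\ell+1}$, where an empty product is the identity. For $r\ge1$, the sources of $Y_\ell^r$ lie in $[p_{\ell+1},e_\ell]$, so none is congruent to an index in this product. Therefore $P_\ell$ maps $Y_\ell^r$ into $Y_{\ell+1}^{r-1}$ and preserves the decoded value.

Consider the $L$-periodic sequences $v_\ell\in Y_\ell^r$ whose decoded values $D_{e_\ell}v_\ell$ all agree. They form a space of dimension $Kw+\sum_\ell\dim U_\ell^r$, with the sum taken over one period. The map
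$$(v_\ell)_\ell\longmapsto(v_{\ell+1}-P_\ell v_\ell)_\ell$$
takes this space into $\bigoplus_\ell U_{\ell+1}^{r-1}$. It is injective, since each term of a sequence in its kernel is fixed by a nilpotent map. Thus
$$\sum_\ell\dim U_\ell^{r-1}\ge Kw+\sum_\ell\dim U_\ell^r.$$
Applying this for $r=q,\dots,1$ gives $\sum_\ell\dim Y_\ell^0\ge(L+q)Kw$. By Lemma 3, $\dim Y_\ell^0\le w\,\phi(p_{\ell+q},e_\ell)$. This proves Eq. (7).

2) *Arbitrary codes with $q=L-1$.* Consecutive positions $p_\ell$ now differ by at least two. Modulo $N$, the segments in Eq. (7) are $[p_{\ell-1},p_\ell-2]$. Let $X_{p_1},\dots,X_{p_L}$ be independent and uniform, and let all other tensors be zero. The payload sequence $W_\ell$ on link $p_\ell-2$ determines $\Sigma$, since its receiver holds the zero tensor.

We claim that $(W_1,\dots,W_L)$ determines all tensors, by the rectangle argument of communication complexity. Each $W_\ell$ is a causal function of $W_{\ell-1}$ and $X_{p_{\ell-1}}$. Suppose that two inputs produce the same sequences. By induction over the packets, replacing one tensor of the first input by that of the second leaves the sequences unchanged. It then leaves $\Sigma$ unchanged, so the two tensors are equal.

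Measuring entropy in units of $w\log|\mathbb F|$, we obtain
$$\sum_\ell H(W_\ell)=LK+\sum_\ell H(W_\ell\mid\Sigma)\ge LK+H(W_1,\dots,W_L\mid\Sigma)=(2L-1)K.$$
By Lemma 3, each $H(W_\ell)$ is at most the flow of its segment. ∎

### C. Heterogeneous Delays and General Tensor Sizes

Define

$$T^\circ=\min_{x}\ \max_{0\le j-i\le N-2}\ \gamma\big(j,\ i+N-2,\ K+x_{i+1}+\dots+x_j\big), \tag{8}$$

where $x$ ranges over nonnegative real $N$-periodic sequences with $x_1+\dots+x_N=K$. One may read $x_i$ as the number of chunks started by Worker$_i$. By Lemma 1, $\alpha(M-2)\le T^\circ\le4\beta M$.

**Theorem 2.** *Let $F_1,\dots,F_N$ satisfy Eq. (2), and let $K\ge1$.*

*(a) Every linear protocol satisfies $T\ge T^\circ-C\Delta$ with high probability.*

*(b) There is a coded ring, depending only on $N$, $K$, and the $F_i$, that satisfies $T\le(1+2/K)T^\circ+C\Delta$ with high probability.*

*Proof.* For $t>0$ and $j\le i+N-2$, set $\kappa(i,j)=f_t(j,i+N-2)-K$. By Eq. (4),

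$$\kappa(i,j)+\kappa(i',j')\le\kappa(i,j')+\kappa(i',j)\qquad(i\le i',\ \ j\le j'\le i+N-2). \tag{9}$$

Call $(i,j]$ an *arc* if $1\le j-i\le N-2$. Consider the linear program

$$\text{maximize }\ x_1+\dots+x_N\quad\text{subject to}\quad x\ge0,\quad x_{i+1}+\dots+x_j\le\kappa(i,j)\ \text{ for all arcs}. \tag{10}$$

We have $T^\circ\le t$ exactly when all $\kappa(i,i)\ge0$ and the value of this program is at least $K$.

1) *Lower bound.* We show that if a timeline of a linear protocol has $\phi\le f_t$ on all short segments, then $T^\circ\le t$. Part (a) then follows from Eq. (5).

Lemma 3 gives $\kappa(i,j)\ge0$ for $j\ge i$. Suppose that the value of the program is less than $K$. Its dual has a rational optimal vertex. Clearing denominators gives a multiset of arcs that covers every position of the ring at least $q\ge1$ times and has total cost $\sum\kappa<qK$. We modify it without increasing the cost.

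First, we make the coverage constant. If a position is covered more often than its predecessor, then it is covered more than $q$ times and is the first position of some arc. Remove it from that arc, and discard the arc if it becomes empty. The cost does not increase, since $\kappa(i+1,j)\le\kappa(i,j)$ and $\kappa(j,j)\ge0$. When this process ends, let $q$ denote the constant coverage. We still have $\sum\kappa<qK$.

Next, lift the arcs periodically to $\mathbb Z$. If two of them are $(i,j']$ and $(i',j]$ with $i<i'<j<j'$, replace them and their translates by $(i,j]$ and $(i',j']$. This preserves the coverage and, by Eq. (9), does not increase the cost. The sum of squared lengths per period decreases, so the process ends.

The lifted arcs can now be ordered so that both endpoints are nondecreasing. Let $p_\ell$ be the left endpoints, with $L$ arcs per period. Since the coverage is constant, each integer occurs equally often as a left and as a right endpoint. The right endpoints are therefore a shift of the sequence $(p_\ell)$. The total length per period is $qN$, so the arcs are $(p_\ell,p_{\ell+q}]$. Lemma 6 now gives $\sum\kappa\ge qK$, a contradiction.

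2) *Placement of the tokens.* Take $t=T^\circ$ and a maximizer $x$ of Eq. (10). Let $\bar\sigma$ be a real function with increments $\bar\sigma(i)-\bar\sigma(i-1)=x_i$. We claim that

$$\bar\sigma(j)-\bar\sigma(i)\le\kappa(i,j)\qquad\text{for all }j\le i+N-2. \tag{11}$$

For $j\ge i$ this holds by feasibility. The pairs $j<i$ correspond to segments that are not short. We treat them by induction on $i-j$.

Since $x_i$ cannot be increased, position $i$ lies in an arc $(i',j']$ whose constraint is tight. By Eq. (9) and the induction hypothesis,
$$\begin{aligned}\kappa(i,j)&\ge\kappa(i',j)+\kappa(i,j')-\kappa(i',j')\\&\ge[\bar\sigma(j)-\bar\sigma(i')]+[\bar\sigma(j')-\bar\sigma(i)]-[\bar\sigma(j')-\bar\sigma(i')]=\bar\sigma(j)-\bar\sigma(i).\end{aligned}$$

3) *Rounding.* Multiply $\bar\sigma$ by $\lambda=1+2/K$. Increase one increment per period by less than one, so that the total per period is an integer $J\ge K$. Round the resulting function down to obtain $\sigma$.

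For $j\le i+N-2$, each of the last two operations increases the difference of the values at $j$ and $i$ by less than one. By Eq. (11),
$$n_\sigma(s,e)\le K+2+\lambda\big(\bar\sigma(s)-\bar\sigma(e+2-N)\big)\le\lambda f_{T^\circ}(s,e).$$
Since $\gamma$ is concave and vanishes at $n=0$, every variable in Lemma 5 has mean at most $\lambda T^\circ$. All boxes have sides $O(M)$, so Lemma 1 proves (b). ∎

### D. Shifted-Exponential Delays and Stragglers

We say that the *optimal time* of a class of protocols is $t+o(M)$ if, with high probability, each protocol in the class needs at least $t-o(M)$ and some coded ring needs at most $t+o(M)$.

For exponential delays of mean one, the shape theorem [17], [18] states that, uniformly in $m,n\ge1$,

$$\gamma(m,n)=(\sqrt m+\sqrt n)^2+o(m+n). \tag{12}$$

As in [1], a shifted-exponential delay is $c+(1-c)E$, where $0\le c<1$ and $E$ is exponential with mean one.

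**Corollary 1.** *Let all links have shifted-exponential delays with the same $c$, and let $N,K\to\infty$. The optimal time of linear protocols is*
$$N+K+\sqrt{\max\{K-N,0\}^2+4(1-c)^2NK}+o(M). \tag{13}$$
*For $K\le N$, this is the optimal time of all protocols. For $c=0$ and $K>N$, every protocol needs at least $98\%$ of this time with high probability, and Eq. (13) is optimal for all protocols if $K/N$ is a fixed odd integer.*

*Proof.* The program in Eq. (10) is invariant under rotation, so constant $x$ is optimal. Hence
$$T^\circ=\max_{1\le m\le N-1}\gamma\big(m,\ K(2N-1-m)/N\big).$$
By Eq. (12), the shifted delays give $\gamma(m,n)=m+n+2(1-c)\sqrt{mn}+o(m+n)$. With $m=(1-z)N$, we must maximize
$$N+K+z(K-N)+2(1-c)\sqrt{NK(1-z^2)} \tag{14}$$
over $0\le z\le1$. This gives Eq. (13). For $K\le N$, the maximum is at $z=0$ and equals $\gamma(N-1,K)+o(M)$. By Lemmas 1, 3, and 4, this is a lower bound for all protocols.

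Now let $c=0$ and $K>N$. Apply Lemma 6 with $q=L-1$ and a fixed number $L$ of evenly spaced sources. Some segment of $N/L+O(1)$ links has flow at least $(2-1/L)K$. By Eq. (5), every protocol needs, up to $o(M)$, at least
$$\Big(\sqrt{N/L}+\sqrt{(2-1/L)K}\Big)^2=2(N+K)\cos^2(\psi-\psi_L),$$
where $\sin^2\psi=N/(N+K)$ and $\sin^2\psi_L=1/(2L)$. The angles agree if $K=(2L-1)N$. Every $\psi\in[0,\pi/4]$ is within $\pi/24$ of some $\psi_L$ with $L\le30$, and $\cos^2(\pi/24)>0.982$. ∎

Ring AllReduce with $K$ evenly spread chunks has $\sigma(i)=\lfloor iK/N\rfloor$. By Lemma 5, its completion time is, to first order, the maximum of Eq. (14) over $-1\le z\le1$. It therefore attains Eq. (13) for $K\ge N$. For $c=0$ it always takes $2(N+K)+o(M)$, which approaches twice the optimum as $K/N\to0$.

**Corollary 2.** *Let $K=N\to\infty$. Let delays be exponential, with a fixed mean $\rho\ge2$ on link $0$ and mean one on all other links. Let $t_\rho>1$ solve $(\sqrt t-1)^2+t/\rho=3$. The optimal time of all protocols is*
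$$N\max\Big\{\frac{\rho^2}{\rho-1},\ t_\rho\Big\}+o(N).$$

Ring AllReduce sends $2N-2$ packets over link $0$ and so needs at least $2\rho N-o(N)$. The ratio of this value to the optimum tends to two as $\rho\to\infty$.

*Proof.* Consider a short segment that contains link $0$, and let $N\le n=O(N)$. Split a path into its parts before, on, and after link $0$. Apply Lemma 1 to the parts for all choices of the two break points, and use Eq. (12) for the first and last. Since $(\sqrt m+\sqrt n)^2$ is concave and homogeneous,

$$\gamma(s,e,n)=\max_{0\le n'\le n}\big\{\rho(n-n')+(\sqrt m+\sqrt{n'})^2\big\}+o(N)=\rho n+\frac{\rho m}{\rho-1}+o(N). \tag{15}$$

The maximum is attained at $n'=m/(\rho-1)^2\le n$.

Taking $m=N-1$ and $n=N$ in Lemmas 3 and 4 gives the lower bound $N\rho^2/(\rho-1)$. Lemma 6 with $L=2$, $q=1$, and sources $0$ and $2$ gives $\phi(0,0)+\phi(2,N-2)\ge3N$. At time $tN$ with $t>1$, the capacities of these two segments are $tN/\rho$ and $(\sqrt t-1)^2N+o(N)$. Eq. (5) then gives the lower bound $Nt_\rho$.

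For the upper bound, let $t$ be the maximum in the statement and set $\delta=t/\rho-1$. Since $\rho\ge2$, we have $t\le2\rho$. Thus
$$\frac1{\rho-1}\le\delta\le1,\qquad 2-\delta\le(\sqrt t-1)^2.$$
In Eq. (8), take $x_i=\delta$ for all $i$ and add $(1-\delta)N$ to $x_1$. Consider a segment of $uN$ links.

If the segment contains link $0$, the corresponding sum omits $x_1$. By Eq. (15), $\gamma/N$ is then, up to $o(1)$,
$$\rho\big(1+\delta(1-u)\big)+\frac{\rho u}{\rho-1}\le t.$$
Otherwise, $\gamma/N\le(\sqrt u+\sqrt{2-\delta u})^2+o(1)$. This expression increases on $[0,1]$ and is at most $t$ at $u=1$. Hence $T^\circ\le tN+o(N)$, and Theorem 2(b) applies. ∎

## V. TASEP Analysis of the Optimal Completion Time

The error $\Delta$ in Theorem 1 is larger than the TASEP fluctuations studied in [1]. For exponential delays, the optimality of Ring AllReduce extends to that scale. Let
$$y_N=N^{1/3}(\log N)^{2/3}.$$

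**Theorem 3.** *Let $K=N$, and let all delays be exponential with mean one. For every $\varepsilon\in(0,1)$, as $N\to\infty$,*
$$\sup_{\text{protocols}}\Pr\big(T\le4N+(1-\varepsilon)y_N\big)\to0,\qquad \Pr\big(T_{\rm RAR}>4N+(1+\varepsilon)y_N\big)\to0.$$

The rest of this section proves the theorem.

### A. Estimates for Exponential Tandem Queues

We use two known facts. First, if $m,n\to\infty$ with $m/n\to1$, then

$$\frac{G(m,n)-(\sqrt m+\sqrt n)^2}{n^{1/3}}\Longrightarrow\xi,\qquad -\log\Pr(\xi>x)\sim\tfrac13x^{3/2}\quad(x\to\infty). \tag{16}$$

Here $\xi$ is $2^{4/3}$ times a GUE Tracy–Widom variable [19]–[21].

Second, an identity of Rains [22], in the form given by Emrah, Janjigian, and Seppäläinen [23], implies for $0<\lambda/2<\min\{\theta,1-\theta\}$ that
$$\mathbb E\big[e^{\lambda G(m,n)}\big]\le\Big(\frac{\theta+\lambda/2}{\theta-\lambda/2}\Big)^{m}\Big(\frac{1-\theta+\lambda/2}{1-\theta-\lambda/2}\Big)^{n}.$$
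The identity gives equality for a model with additional nonnegative boundary weights.

Choose $\theta=\frac12+\frac{m-n}{4(m+n)}\in[\frac14,\frac34]$. A direct calculation gives
$$\frac m\theta+\frac n{1-\theta}\le g(m,n):=2(m+n)-\frac{(m-n)^2}{2(m+n)}.$$
Expanding the logarithms, we obtain for $0<\lambda\le1/4$

$$\log\mathbb E\big[e^{\lambda G(m,n)}\big]\le\lambda g(m,n)+\frac{\lambda^3}{12}\Big(\frac m{\theta^3}+\frac n{(1-\theta)^3}\Big)\big(1+O(\lambda^2)\big). \tag{17}$$

Set $\eta=N^{1/3}(\log N)^2$ and $R=N^{2/3}(\log N)^2$. Markov's inequality with $\lambda=N^{-1/3}$ yields

$$\Pr\big(G(m,n)>g(m,n)+\eta\big)\le Ce^{-(\log N)^2}\qquad(m+n\le2N). \tag{18}$$

### B. A Lower Bound for All Protocols

We construct one random obstacle that delays every protocol.

1) *Clocks and staircases.* Give each link an independent Poisson clock of rate one, and let a packet arrive at the first tick after its start. By the memoryless property, this produces the correct delays for every scheduler.

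A *staircase* of duration $t$ on links $s,\dots,s+m-1$ is a sequence of times $0=t_0\le t_1\le\dots\le t_m=t$, none of which is a tick. Its *cost* is the sum over $j$ of the number of ticks of link $s+j$ in $(t_j,t_{j+1}]$.

For a short segment, let $Z_j(u)$ count the marked arrivals on link $s+j$ by time $u$. Then $Z_j(t_j)\le Z_{j-1}(t_j)$, and $Z_j$ increases only at ticks. Hence $Z_{m-1}(t)$ is at most the cost. By Lemma 3, a staircase of cost less than $N$ on a short segment forces $T>t$ for every protocol.

The same bound holds for the tandem queue that is driven by these clocks and has an unlimited supply of packets. For that queue, some staircase attains it. To find one, work backwards and choose $t_j$ just before the busy period of link $s+j$ that contains $t_{j+1}$, or $t_j=t_{j+1}$ if the link is idle. Thus a staircase of cost less than $n$ exists with probability $\Pr(G(m,n)>t)$.

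2) *Good blocks.* By Eq. (16), we can fix $x$ so large that
$$\Pr(\xi>x)>p:=\exp\big(-\tfrac{1+\varepsilon}{3}x^{3/2}\big).$$
Set
$$k=\lfloor(1-\varepsilon)x^{-3/2}\log N\rfloor,\qquad n=\lfloor(N-1)/k\rfloor,\qquad h=4n+xn^{1/3}.$$
A *block* consists of $n$ consecutive links and a time interval of length $h$. It is *good* if it contains a staircase of cost less than $n$ with $|t_j-jh/n|\le R$ for all $j$, where time is measured from the start of the block.

We claim that a block is good with probability at least $p$ for large $N$. By Eq. (16), it suffices to show that, with probability tending to one, every staircase of cost less than $n$ satisfies the bound on the $t_j$.

Split such a staircase at $t_j$, where $0<j<n$. The costs of the two parts are less than some integers $r_1,r_2\ge1$ with $r_1+r_2=n+1$. Let $G_1$ give the departure times of the tandem queue driven by the clocks of the block. Let $G_2$ give those obtained by reversing time and the order of the links. Then $t_j<G_1(j,r_1)$ and $h-t_j<G_2(n-j,r_2)$.

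By Eq. (18) and a union bound over $j$ and $r_1$, with probability tending to one all such splits satisfy
$$t_j\le2(j+r_1)-\frac{(j-r_1)^2}{4n}+\eta,\qquad h-t_j\le2(n-j+r_2)+\eta.$$
Adding these inequalities and using $h\ge4n$ gives $|j-r_1|=O(N^{2/3}\log N)$. The two inequalities then give $|t_j-4j|=O(N^{2/3}\log N)=o(R)$. Since $|4j-jh/n|\le xn^{1/3}$, the claim follows.

3) *Independent tracks.* A *track* consists of $k$ blocks that follow each other in links and in time, starting at time zero. Its blocks are all good with probability at least $p^k\ge N^{-(1-\varepsilon^2)/3}$. In that case their staircases join to one on $kn\le N-1$ links, with cost less than $N$ and duration
$$kh=4N+\big((1-\varepsilon)^{2/3}+o(1)\big)y_N>4N+(1-\varepsilon)y_N.$$

Start a track at every multiple of $\lceil R\rceil$ in $[0,N/2]$. Whether the blocks of a track are good depends on its $j$-th link only during $[jh/n-R,\ (j+1)h/n+R]$. If two tracks share a link, its indices $j$ in the two tracks differ by at least $R$. Since $h/n\ge4$, the two time intervals are disjoint, and the tracks are independent.

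There are $N^{1/3-o(1)}$ tracks. With probability tending to one, some track therefore has only good blocks. This event depends on the clocks alone, which proves the first claim of Theorem 3. ∎

### C. The Matching Upper Bound

By Eq. (1), $T_{\rm RAR}$ is the largest weight of a path through cells $(i,r)$, $1\le r\le2N-2$, with steps to $(i,r+1)$ or $(i+1,r+1)$. The weights are periodic in $i$. Paths between two given cells form an $m\times n$ box with $m+n\le2N-1$. Such a box has at most $N-1$ cells on each level $r$, so its weights are independent.

1) *Restricting the paths.* Apply Eq. (18) to all these boxes, of which there are polynomially many. With probability tending to one, every path from $(s,1)$ to $(e,2N-2)$ with weight above $4N$ satisfies

$$|e-s-N|\le R,\qquad |i-s-r/2|\le N/5\ \text{ for all its cells }(i,r). \tag{19}$$

If the first condition fails, the quadratic term of $g$ exceeds $\eta$. If the second fails, splitting the path at that cell shows that it loses an amount of order $N$.

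Let $d=\lfloor N/\log N\rfloor$. Group the start points $1\le s\le N$ and the end points $e$ into intervals of length $\lfloor d^{2/3}\rfloor$. Only $N^{1/3+o(1)}$ pairs of intervals are compatible with Eq. (19).

Fix one such pair, with left endpoints $s_0$ and $e_0$. The paths between these intervals that satisfy Eq. (19) use fewer than $N$ consecutive cells on each level. Their largest weight is therefore stochastically bounded by the largest weight $G^*$ between the two intervals in the plane, with independent weights.

2) *Extending to fixed endpoints.* Condition on the levels $1,\dots,2N-2$ of the plane, and take a path that attains $G^*$. Extend it backwards to $(s_0-d,-2d)$ and forwards to $(e_0+d,2N-1+2d)$.

The extensions use new weights, in boxes with sides $d+O(d^{2/3})$ that sum to $2d+2$. By Eq. (16), the heaviest extension at each end has weight $4d+O(d^{1/3})$ in probability, uniformly over the endpoints. For large $N$, the two extensions thus add at least $8d-N^{1/3}$ with conditional probability at least $1/2$. Hence
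$$\Pr(G^*>4N+y)\le2\Pr\big(G(m,n)>4N+8d+y-N^{1/3}\big),$$
where $m+n=2N+4d+1$ and $|m-n|=O(R)$.

3) *The union bound.* Take $y=(1+\varepsilon)y_N$ and $\lambda=\sqrt{y/(4N)}$ in Eq. (17). We have $g(m,n)\le4N+8d+2$, and the cubic term is $(\frac43+o(1))N\lambda^3$. Therefore
$$\Pr(G^*>4N+y)\le2\exp\Big(-(1-o(1))\frac{y^{3/2}}{3\sqrt N}\Big)=N^{-(1+\varepsilon)^{3/2}/3+o(1)}.$$
The sum over the $N^{1/3+o(1)}$ pairs of intervals tends to zero. This completes the proof of Theorem 3. ∎

## VI. Conclusions

On a unidirectional ring with identical links, light-tailed delays, and tensors of $N$ fixed-size packets, the idle time of Ring AllReduce cannot be recovered by coding or by adapting to delays. For exponential delays, the same holds for its second-order term $N^{1/3}(\log N)^{2/3}$. Large gains are possible for short tensors and in the presence of stragglers. For $K\to\infty$, a coded ring with a fixed packet order is asymptotically optimal among linear protocols.

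We have not shown that Theorem 2(a) holds for nonlinear codes in general. For these codes, our lower bounds match only in the cases stated in Theorems 1 and 3 and Corollaries 1 and 2. The optimal completion times of bidirectional rings and tori under random delays are also left open.

## References

[1] F. Fazel, A. Burchard, and J. Liebeherr, "Performance analysis of distributed training with Ring AllReduce," arXiv:2611.39177, 2026.

[2] P. Patarasuk and X. Yuan, "Bandwidth optimal all-reduce algorithms for clusters of workstations," *J. Parallel Distrib. Comput.*, vol. 69, no. 2, pp. 117–124, 2009.

[3] N. Ballan and R. Cohen, "DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing," arXiv:2610.15704, 2026.

[4] R. Yang, "A theory of collective communications," arXiv:2612.45381.

[5] P. Chen *et al.*, "Don't let a few network failures slow the entire AllReduce," arXiv:2606.01680, 2026.

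[6] Y. Zhou and H. Sun, "On the computation rate of All-Reduce," arXiv:2602.22482, 2026.

[7] S. Munim and A. Ramamoorthy, "Communication-efficient distributed training via ring-based coded approximate All-Reduce," arXiv:2609.23898, 2026.

[8] D. S. Lun, M. Médard, R. Koetter, and M. Effros, "On coding for reliable communication over packet networks," *Physical Communication*, vol. 1, pp. 3–20, 2008.

[9] T. K. Dikaliotis, A. G. Dimakis, T. Ho, and M. Effros, "On the delay of network coding over line networks," in *Proc. IEEE ISIT*, 2009.

[10] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, vol. 1, pp. 546–572, 1991.

[11] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, vol. 11, pp. 782–795, 2003.

[12] F. Pu, "Ergodicity, CLT and asymptotic maximum of the Airy$_1$ process," arXiv preprint, 2023.

[13] R. Basu and S. Bhattacharjee, "Limit theorems for extrema of Airy processes," arXiv:2406.11826, 2024.

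[14] L. Chen and F. Pu, "Gumbel fluctuations of the maximum of the Airy$_1$ process," arXiv:2611.23658, 2026.

[15] M. Talagrand, "A new look at independence," *Ann. Probab.*, vol. 24, pp. 1–34, 1996.

[16] M. B. Vaddi and B. S. Rajan, "Optimal scalar linear index codes for one-sided neighboring side-information problems," in *Proc. IEEE Globecom Workshops*, 2016.

[17] H. Rost, "Non-equilibrium behaviour of a many particle process: Density profile and local equilibria," *Z. Wahrsch. Verw. Gebiete*, vol. 58, pp. 41–53, 1981.

[18] J. B. Martin, "Limiting shape for directed percolation models," *Ann. Probab.*, vol. 32, pp. 2908–2937, 2004.

[19] K. Johansson, "Shape fluctuations and random matrices," *Commun. Math. Phys.*, vol. 209, pp. 437–476, 2000.

[20] N. El Karoui, "A rate of convergence result for the largest eigenvalue of complex white Wishart matrices," *Ann. Probab.*, vol. 34, pp. 2077–2117, 2006.

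[21] C. A. Tracy and H. Widom, "Level-spacing distributions and the Airy kernel," *Commun. Math. Phys.*, vol. 159, pp. 151–174, 1994.

[22] E. M. Rains, "A mean identity for longest increasing subsequence problems," arXiv:math/0004082, 2000.

[23] E. Emrah, C. Janjigian, and T. Seppäläinen, "Right-tail moderate deviations in the exponential last-passage percolation," arXiv:2004.04285, 2020.
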